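\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Z{{\mathcal Z}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}

\title{Bounding Average Treatment Effects via\\ Confounder Predictors with Arbitrary Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational studies often adjust for a categorical confounder that was predicted rather than recorded. The confusion matrix of the predictor may be known, while nothing is known about how its errors relate to treatment and outcome. The average treatment effect is then identified only up to an interval whose endpoints solve a non-convex program. We determine how well this interval can be computed in polynomial time. The answer depends on an observable number $\kappa$, which compares the error mass of the proxy with the cells of the observed table. First, we use Fr\'echet bounds to construct a valid interval that is at most $O(1+\kappa)$ times as wide as the sharp one, for any number of confounder levels. If the proxy has relative error $\varepsilon$, its endpoints are within $4\varepsilon^2$ of the sharp ones. Second, we show that these guarantees are essentially optimal. A factor of order $\kappa/\log^5\kappa$ is NP-hard to achieve, and so is an additive error $c\varepsilon^2$ for some constant $c>0$. Finally, we give the exact sharp bounds for binary confounders, and for any number of levels under a checkable condition that holds for almost every table once the proxy is accurate enough.
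\end{abstract}

\section{Introduction}
Estimating a treatment effect from observational data requires adjusting for confounders. Many important confounders, such as diagnosis, occupation or race, are missing from the records that contain the treatment and the outcome. Analysts therefore use proxies, such as a billing code, a surname, or the output of a classifier run on clinical notes. A separate validation study reports how often the proxy confuses one category with another.

Standard corrections assume that these errors are \emph{non-differential}, meaning that the proxy is independent of treatment and outcome given the true confounder. This is hard to defend for a learned predictor. A classifier that reads a patient's notes also reads traces of the treatment and of how the patient fared. Without the assumption, the errors may fall on any units, and the data confine the effect to an interval. Each error leaves one stratum and enters another, so the strata cannot be analyzed separately. We therefore ask: \emph{given only the confusion matrix of a proxy, how tightly can an efficient algorithm bound the treatment effect?}

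\subsection{Related Work}
Most work on misclassified confounders concerns non-differential errors. It gives conditions under which adjusting for the proxy reduces bias \cite{greenland,ogburn,pena}, identifies the effect from an invertible error matrix \cite{kuroki}, or bounds it by fractional programming when that matrix is partly known \cite{zhangproxy}. For mismeasured outcomes, linear programming yields sharp bounds under weak assumptions \cite{finkelstein}. A mismeasured confounder is different because it enters the denominators of the adjustment formula.

Li and Pearl \cite{lipearl} bound the effect by a nonlinear program when the marginal law of a hidden confounder is known, and leave open whether explicit solutions can replace the nonlinear solver. Zhang \cite{zhangmarg} derives tight bounds when there is no proxy. Guo et al.\ \cite{guo} treat noisy covariates within parametric models. General methods reach the sharp bounds by branch-and-bound \cite{duarte} or in the limit of a sampling procedure \cite{gong}, with no polynomial bound on the running time. Optimal transport characterizes identified sets of moment models under data combination \cite{fan,lixiong}. In our problem such a set is a region of stratum-level parameters, over which the effect must still be optimized. Computing causal bounds is known to be NP-hard when the causal graph is part of the input \cite{zaffalon}, whereas our model has four variables. We know of no earlier polynomial-time method for our problem with a guaranteed ratio to the sharp width, and of no hardness of approximation for it.

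Our starting point comes from algorithmic fairness. Kallus, Mao and Zhou \cite{kmz} use Fr\'echet inequalities to bound disparities between unobserved groups. Bharti, Yi and Sulam \cite{bys} apply these inequalities within the levels of a group predictor with known errors. They show that when the error mass fits inside every cell of the observed table, the worst-case equalized odds violation between two groups is explicit and linear. If the group is read as a confounder, the label as a treatment and the prediction as an outcome, their true and false positive rates become stratum-specific risks. We borrow their extremal placement of errors and their condition, which is our $\kappa\le1$. Adding up the resulting bounds over strata is not enough, since it can overstate the sharp width by an arbitrarily large factor. We use them instead to control the remainder in the identity behind augmented inverse probability weighting \cite{rrz}. Our main technical step shows that the sharp width is never much smaller than this remainder.

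\subsection{Contributions}
\begin{itemize}
\item We give a valid interval, computed by linear programming, that is at most $7000\max\{1,\kappa\}$ times as wide as the sharp interval. Its endpoints are accurate to second order in the proxy error.
\item We prove that, unless $\mathrm P=\mathrm{NP}$, the factor is optimal up to logarithms and the additive error is optimal up to a constant.
\item We identify cases in which the sharp bounds can be found exactly, and show that symmetric errors make naive adjustment nearly minimax.
\end{itemize}

\section{Problem Setting}
Let $T$ be a binary treatment and $Y$ a binary outcome, and write $Z=(T,Y)\in\Z=\{0,1\}^2$. A confounder $A\in[k]$ suffices for adjustment, so the potential outcomes are independent of $T$ given $A$. The proxy $W\in[m]$ may be a prediction of $A$ or any other discrete summary. A validation study and a main study from the same population supply the rational tables
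\[
P_{wa}=\P(W=w,A=a)\qquad\text{and}\qquad M_w(z)=\P(W=w,Z=z).
\]
We write $P_w=\P(W=w)>0$, $p_a=\P(A=a)>0$ and $M_w(E)=\sum_{z\in E}M_w(z)$. Values of $W$ are called \emph{rows} and values of $A$ are called \emph{levels}.

A \emph{coupling} is a law $Q$ of $(W,A,Z)$ that agrees with both tables. Define
\[
r_{a,t}(Q)=Q(A=a,T=t),\qquad \alpha_{a,t}(Q)=Q(Y=1\mid A=a,T=t).
\]
We call $Q$ \emph{positive} if all $r_{a,t}(Q)>0$. We assume that $Q^0(w,a,z)=P_{wa}M_w(z)/P_w$ is positive, since otherwise no coupling is. The average treatment effect under a positive coupling is
\[
\tau(Q)=\sum_a p_a\big(\alpha_{a,1}(Q)-\alpha_{a,0}(Q)\big).
\]
Every positive coupling comes from an admissible causal model: draw $A$, then draw $T$ and the potential outcomes independently given $A$, and then draw $W$ given $(A,Z)$. The \emph{sharp bounds} are thus $\lo\tau=\inf\tau(Q)$ and $\hi\tau=\sup\tau(Q)$ over positive couplings, and the \emph{sharp width} is $\omega=\hi\tau-\lo\tau$. An interval is \emph{valid} if it contains $[\lo\tau,\hi\tau]$. It is \emph{$C$-sharp} if it is valid and has width at most $C\omega$.

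For $E\subseteq\Z$, the Fr\'echet inequalities applied in each row give
\begin{equation}\label{eq:frechet}
\lo q_a(E):=\sum_w\big(P_{wa}+M_w(E)-P_w\big)_+\le Q(A=a,Z\in E)\le\sum_w\min\{P_{wa},M_w(E)\}=:\hi q_a(E).
\end{equation}
Taking $E=\{T=t\}$ gives bounds $\lo r_{a,t}\le r_{a,t}\le\hi r_{a,t}$. As in \cite{kmz,bys}, monotonicity then places $\alpha_{a,t}$ between
\[
\lo\alpha_{a,t}=\frac{\lo q_a(t,1)}{\lo q_a(t,1)+\hi q_a(t,0)}\qquad\text{and}\qquad
\hi\alpha_{a,t}=\frac{\hi q_a(t,1)}{\hi q_a(t,1)+\lo q_a(t,0)},
\]
where $0/0$ is read as $1$ on the left and $0$ on the right. We call these the \emph{Fr\'echet ranges}. Their lengths are $\Delta r_{a,t}$ and $\Delta\alpha_{a,t}$, and their midpoints are $r^c_{a,t}>0$ and $\alpha^c_{a,t}$.

Finally, let $\hat a(w)$ maximize $P_{wa}$ over $a$. The pairs $(w,a)$ with $a\ne\hat a(w)$ and $P_{wa}>0$ are the \emph{error cells}. The error mass of row $w$ and the relative error of the proxy are
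\[
U_w=P_w-P_{w\hat a(w)},\qquad
\varepsilon=\max_{a,t}\frac{d_a}{\hi r_{a,t}},\quad\text{where } d_a=\sum_w\min\{P_{wa},P_w-P_{wa}\}.
\]
Here $d_a$ is the error probability of the best guess, based on $W$, of whether $A=a$.

\section{Theoretical Results}
We first construct the interval and bound its excess width. We then show that little more is possible in polynomial time, and finish with exact formulas. All proofs are in Appendix~\ref{app}. The multiplicative guarantee uses the following assumption.

\begin{assumption}\label{ass}
There is a finite $\kappa\ge0$ such that $U_w\le\kappa M_w(z)$ for all $w$ and $z$.
\end{assumption}

From now on $\kappa$ is the smallest such number, or $\infty$ if none exists. It can be read off the two tables. The assumption does not require an accurate proxy: if $\P(Z=z\mid W=w)\ge\eta$ throughout, then $\kappa\le1/\eta$ for every confusion matrix.

\subsection{Bounding Treatment Effects with Proxy Confounders}
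For arrays $\alpha$ and $r$, define the scores
\[
\phi_a(t,y;\alpha,r)=(2t-1)\,p_a\,\frac{y-\alpha_{a,t}}{r_{a,t}},
\]
and abbreviate $\phi_a(z)=\phi_a(z;\alpha^c,r^c)$. With $\tau^c=\sum_ap_a(\alpha^c_{a,1}-\alpha^c_{a,0})$, put
\begin{equation}\label{eq:LV}
L(Q)=\tau^c+\sum_{w,a,z}Q(w,a,z)\phi_a(z),\qquad
V=\sum_{a,t}p_a\,\frac{\Delta\alpha_{a,t}}2\cdot\frac{\Delta r_{a,t}}{\hi r_{a,t}+\lo r_{a,t}}.
\end{equation}
Let $\lo L$ and $\hi L$ be the minimum and maximum of $L$ over all couplings. Each is found by solving one $k\times4$ transportation problem per row.

\begin{theorem}[Bounds on $\tau$]\label{thm:bounds}
For all input tables, the interval $I=[\lo L-V,\ \hi L+V]$ is valid, and each endpoint is within $2V\le4\varepsilon^2$ of the corresponding sharp bound. If $\kappa\le1$, then
\begin{equation}\label{eq:closed}
\hi L=L_0+\sum_{\text{error cells}}P_{wa}\max_z\big[\phi_a(z)-\phi_{\hat a(w)}(z)\big],
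\qquad L_0=\tau^c+\sum_{w,z}M_w(z)\phi_{\hat a(w)}(z),
\end{equation}
and $\lo L$ is given by the same formula with $\min$ in place of $\max$.
\end{theorem}

The term $V$ adds up worst cases of separate strata. These need not occur together, and their effects on $\tau$ could cancel. Our main result shows that little is lost nonetheless.

\begin{theorem}[Width of $I$]\label{thm:ratio}
Under Assumption~\ref{ass}, let $K=\max\{1,\kappa\}$. Then $V\le1728K\omega$, and $I$ is $7000K$-sharp.
\end{theorem}

Three remarks are in order. First, the factor does not depend on $k$ or $m$, or on how rare a level is. Second, the \emph{stratumwise} interval, obtained by inserting $\lo\alpha_{a,t}$ and $\hi\alpha_{a,t}$ into $\tau$, has no such guarantee. Its ratio to $\omega$ is unbounded even when $\kappa\le1$ (Appendix~\ref{app:maxcut}). Third, one need not rely on the worst-case constant in a given study. Theorem~\ref{thm:bounds} gives $\omega\ge\hi L-\lo L-2V$, so $I$ is nearly sharp whenever $V$ is small compared with $\hi L-\lo L$.

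\subsection{Optimality of the Bounds}
Could another efficient method remove the dependence on $\kappa$, or the second-order error? The next theorem rules out both.

\begin{theorem}[Limits of efficient bounds]\label{thm:hard}
There is a constant $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, the following hold.
\begin{enumerate}
\item[(a)] For every sufficiently large $K$, no polynomial-time algorithm returns a $(cK/\log^5K)$-sharp interval on all inputs with $\kappa\le K$. With no bound on $\kappa$, none returns a $k^{1-\gamma}$-sharp interval, for any fixed $\gamma\in(0,1)$.
\item[(b)] For every rational $\delta\in(0,c]$, no polynomial-time algorithm computes $\hi\tau$ to within $c\delta^2$ on all inputs with $\kappa,\varepsilon\le\delta$. None returns a $(1+c)$-sharp interval on all of these inputs.
\end{enumerate}
\end{theorem}

The best factor attainable in polynomial time is therefore $\kappa^{1-o(1)}$ as $\kappa$ grows, and the best additive error is $\Theta(\varepsilon^2)$ as $\varepsilon\to0$. The interval $I$ attains both. Part (b) holds even if the confusion matrix is symmetric and $Z$ is uniform and independent of $W$.

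\subsection{Exact Bounds and Minimax Estimates}
The hard instances have many levels that look alike. With two levels, or with levels that are sufficiently different, the problem can be solved exactly.

\begin{theorem}[Sharp bounds]\label{thm:exact}\leavevmode
\begin{enumerate}
\item[(a)] Let $k=2$, so that $\tau$ is a function of $x(z)=Q(A=1,Z=z)$. For each of the $24$ orderings of $\Z$, define a point $x$ by $x(E)=\hi q_1(E)$ for all initial segments $E$. Then $\lo\tau$ and $\hi\tau$ are the infimum and supremum of $\tau$ over the positive points of the segments joining these points. On each segment, $\tau$ is a univariate rational function of degree at most four.
\item[(b)] Let $k$ be arbitrary, $\kappa\le1$, and all $\lo r_{a,t}>0$. Suppose that each error cell has a value $z_{wa}$ that maximizes
\[
\phi_a(z;\alpha,r)-\phi_{\hat a(w)}(z;\alpha,r)
\]
over $z$ for all $\alpha$ and $r$ in the Fr\'echet ranges. Then $\hi\tau=\tau(Q^*)$, where $Q^*$ is the unique coupling with $Z=z_{wa}$ on every error cell. The same holds for $\lo\tau$ with minimizers.
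\end{enumerate}
\end{theorem}

The scores are multi-affine in $\alpha$ and $1/r$, so the condition in (b) can be checked at a bounded number of corners per cell. It is also generic for accurate predictors. Fix a table $M$ with positive entries and $m=k$, and let the off-diagonal entries of $P$ tend to zero. The Fr\'echet ranges shrink to points, so the condition eventually holds unless two values of $z$ tie in the limit. A tie within one treatment arm requires two levels with equal propensity scores. A tie across arms is a nontrivial affine equation in the risks. Both occur only on a null set of tables.

The point estimate with the least worst-case absolute error is $\tau^\circ=(\lo\tau+\hi\tau)/2$. Let $\hat\tau$ be the naive estimate that adjusts for $W$ as if it were $A$.

\begin{corollary}[Minimax estimates]\label{cor}
The midpoint of $I$ is within $V$ of $\tau^\circ$. If also $m=k$, $\hat a(w)=w$, $\kappa\le1$ and $P$ is symmetric, then $|\hat\tau-\tau^\circ|\le2V$ whenever $\hat\tau$ is defined.
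\end{corollary}

This is a causal counterpart of the finding in \cite{bys} that correcting a classifier with respect to the proxy is optimal when the errors are balanced. For asymmetric errors, the midpoint of $I$ supplies the needed shift.

\section{Numerical Illustration}
The following synthetic example can be checked by hand. Per $1000$ units, the main study reports these counts.
\begin{center}
\begin{tabular}{lrrrr}
\toprule
$(T,Y)$ & $(1,1)$ & $(1,0)$ & $(0,1)$ & $(0,0)$\\
\midrule
$W=1$ & 240 & 160 & 40 & 60\\
$W=2$ & 40 & 60 & 80 & 320\\
\bottomrule
\end{tabular}
\end{center}
The validation study reports $P_{12}=P_{21}=0.01$. Then $\kappa=1/4$, $\hat\tau=L_0=0.2$ and $V=0.010625$. In the order of the columns, $\phi_2-\phi_1=(2.5,-1.25,2,-1.75)$, so \eqref{eq:closed} gives $\lo L=0.1575$ and $\hi L=0.2425$.

Manski's bounds \cite{manski}, which ignore the proxy, are $[-0.34,0.66]$. The stratumwise interval is $[0.075,0.325]$. Our interval is $I\approx[0.147,0.253]$, and Theorem~\ref{thm:bounds} shows that every valid interval contains $[0.169,0.231]$.

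\section{Limitations and Broader Impacts}
A factor of order $\log^5\kappa$ separates Theorems~\ref{thm:ratio} and~\ref{thm:hard}, and we have not optimized the constant $7000$. We treat the two tables as known, so sampling error needs a separate analysis. Treatment and outcome are binary, and both studies must describe the same population. If more is known about the errors, $I$ remains valid but may be conservative.

The bounds guard against misclassification of $A$, but not against confounders other than $A$. A narrow interval is thus no evidence that the adjustment set is adequate. When $A$ is sensitive, predicting it carries privacy risks, although our method needs only aggregate tables and no linkage of individual records.

\section{Conclusion}
We have determined, up to logarithmic factors, how tightly a polynomial-time algorithm can bound a treatment effect when a confounder is known only through a proxy and its confusion matrix. Fr\'echet bounds and one linearization give an interval within a factor $O(1+\kappa)$ of sharp, with second-order additive error. The ratio of error mass to cell size, which first appeared as a condition for explicit fairness bounds, is also what governs the computational difficulty of this causal problem.

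\appendix
\section{Appendix}
\subsection{Proofs}\label{app}

\subsubsection{Lengths of the Fr\'echet ranges}
For $\beta\ge0$ define
\[
F_{wa}(\beta)=\min\{P_{wa},\,P_w-P_{wa},\,\beta\}.
\]
This function is nondecreasing and subadditive. Treating $a=\hat a(w)$ and $a\ne\hat a(w)$ separately shows that
\begin{equation}\label{eq:F}
F_{wa}(\beta)=F_{wa}(\min\{\beta,U_w\}),\qquad \sum_aF_{wa}(\beta)\le2U_w.
\end{equation}

\begin{lemma}\label{lem:ranges}
With $\Delta q_a=\hi q_a-\lo q_a$,
\[
\Delta q_a(E)=\sum_wF_{wa}\big(\min\{M_w(E),M_w(E^c)\}\big),\qquad
\Delta\alpha_{a,t}\le\frac{\Delta q_a(t,1)+\Delta q_a(t,0)}{\hi r_{a,t}}.
\]
\end{lemma}
\begin{proof}
The first claim follows from $\min\{x,y\}-(x+y-P_w)_+=\min\{x,y,P_w-x,P_w-y\}$.

For the second, write $u$ for $q_a(t,1)$ and $v$ for $q_a(t,0)$. By \eqref{eq:frechet}, $\hi u+\hi v\ge\hi r_{a,t}>0$. If $\hi u=0$ or $\hi v=0$, then $\Delta\alpha_{a,t}=0$. Otherwise put $\alpha^*=\hi u/(\hi u+\hi v)$ and add the identities
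\[
\hi\alpha_{a,t}-\alpha^*=\hi\alpha_{a,t}\,\frac{\hi v-\lo v}{\hi u+\hi v},\qquad
\alpha^*-\lo\alpha_{a,t}=(1-\lo\alpha_{a,t})\,\frac{\hi u-\lo u}{\hi u+\hi v}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:bounds}}
For a positive coupling, $\sum_yQ(A=a,T=t,Y=y)(y-\alpha^c_{a,t})=r_{a,t}(\alpha_{a,t}-\alpha^c_{a,t})$. Hence
\[
\tau(Q)-L(Q)=\sum_{a,t}(2t-1)\,p_a\,(\alpha_{a,t}-\alpha^c_{a,t})\Big(1-\frac{r_{a,t}}{r^c_{a,t}}\Big),
\]
and so $|\tau(Q)-L(Q)|\le V$. Mixing with $Q^0$ shows that positive couplings are dense among all couplings. Therefore
\begin{equation}\label{eq:close}
|\hi\tau-\hi L|\le V,\qquad|\lo\tau-\lo L|\le V.
\end{equation}
This gives validity and the error $2V$. By Lemma~\ref{lem:ranges}, $\Delta r_{a,t}\le d_a\le\varepsilon\hi r_{a,t}$ and $\Delta\alpha_{a,t}\le2\varepsilon$, so $V\le2\varepsilon^2$.

Now let $\kappa\le1$. A coupling is determined by the conditional laws $\chi_{wa}$ of $Z$ on the error cells. Every choice of these laws is feasible, because the mass left for the cell $(w,\hat a(w))$ satisfies
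\begin{equation}\label{eq:free}
M_w(z)-\sum_{a\ne\hat a(w)}P_{wa}\chi_{wa}(z)\ge M_w(z)-U_w\ge0.
\end{equation}
For any numbers $\psi_a(z)$ we then have
\begin{equation}\label{eq:param}
\sum_{w,a,z}Q(w,a,z)\psi_a(z)=\sum_{w,z}M_w(z)\psi_{\hat a(w)}(z)
+\sum_{\text{error cells}}P_{wa}\sum_z\chi_{wa}(z)\big[\psi_a(z)-\psi_{\hat a(w)}(z)\big].
\end{equation}
Taking $\psi=\phi$ and optimizing each $\chi_{wa}$ separately proves \eqref{eq:closed}.\qed

\subsubsection{Proof of Theorem~\ref{thm:ratio}}
We give each level a random sign and use it to move both treated mass and outcomes. Reversing only the movement of outcomes changes $\tau$, and we show that on average every level contributes to this change in the same direction. A rare value of $Z$ cannot be moved to all levels at once, so each row uses only a random subset of the signs.

Rows with $U_w=0$ have a unique coupling and $F_{wa}\equiv0$. In this proof, sums over rows run over those with $U_w>0$.

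\begin{lemma}\label{lem:switch}
Let $E,E'\subseteq\Z$ be disjoint. Let $\pi_w,\rho_w\in(0,1]$ satisfy $\rho_w\pi_wU_w\le\min\{M_w(E),M_w(E')\}$. Fix $x\in[0,1]^k$ and put
\begin{gather*}
\beta_w=\pi_wU_w,\qquad f_{wa}=F_{wa}(\beta_w),\qquad \xi_{wa}=\mathbf 1\{x_a\le\pi_w\},\\
\lambda_w=\frac{\beta_w}{\max\{\beta_w,\sum_af_{wa}\xi_{wa}\}},\qquad
g_a=\frac14\sum_w\rho_w\lambda_wf_{wa}\xi_{wa}.
\end{gather*}
There are couplings $Q_s$, indexed by $s\in\{\pm1\}^k$, and linear forms $\ell_a(s)=g_as_a-\sum_{b\ne a}g_{ab}s_b$ with $g_{ab}\ge0$, such that none of the following depends on $s$:
\begin{gather*}
Q_s(A=a,Z\in E)-\ell_a(s),\qquad Q_s(A=a,Z\in E')+\ell_a(s),\\
Q_s(A=a,Z=z)\quad\text{for } z\notin E\cup E'.
\end{gather*}
\end{lemma}
\begin{proof}
Fix a row, and drop $w$ from $f,\xi,\beta,\rho,\lambda$. For $b\ne a$, both $P_w-P_{wb}$ and $\beta$ are at least $f_a$, so $f_b\ge\min\{P_{wb},f_a\}$. Thus
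\[
\sum_{b\ne a}f_b\ge\min\{P_w-P_{wa},f_a\}=f_a.
\]
Divide a circle of length $\sum_af_a$ into arcs of lengths $f_a$. No arc exceeds half of the circle. Let $c_{ab}$ be the measure of the points of arc $a$ whose antipode lies in arc $b$. Then $c_{ab}=c_{ba}$, $c_{aa}=0$ and $\sum_bc_{ab}=f_a$.

For each unordered pair $\{a,b\}$ with $\xi_a+\xi_b\ge1$, set aside mass $n_{ab}=\rho\lambda c_{ab}$ from each of the levels $a$ and $b$. Set aside the same mass from each of $E$ and $E'$, spread within each event in proportion to $M_w$. Level $a$ gives up at most $f_a\le P_{wa}$ in total. Each event gives up at most $\rho\lambda\sum_af_a\xi_a\le\rho\beta$, which is available by hypothesis. The remaining margins are nonnegative and have equal totals. Couple them in a way that does not depend on $s$.

For the pair $\{a,b\}$, let $e=(\xi_as_a-\xi_bs_b)/4\in[-\frac12,\frac12]$. Give mass $n_{ab}(\frac12+e)$ to each of $(a,E)$ and $(b,E')$. Give mass $n_{ab}(\frac12-e)$ to each of $(a,E')$ and $(b,E)$. This completes a coupling of the row. The part of the mass of $(a,E)$ that depends on $s$ is
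\[
\frac{\rho\lambda}4\sum_bc_{ab}(\xi_as_a-\xi_bs_b),
\]
and the corresponding part for $(a,E')$ is its negative. Summing over rows proves the lemma.
\end{proof}

\paragraph{Step 1: two families of couplings.}
Fix $t\in\{0,1\}$ and define
\[
\pi_w=\min\Big\{1,\frac{M_w(T=0)}{U_w},\frac{M_w(T=1)}{U_w}\Big\},\qquad
\sigma_w=\min\Big\{1,\frac{M_w(t,0)}{U_w},\frac{M_w(t,1)}{U_w}\Big\}.
\]
Both are at least $1/K$ by Assumption~\ref{ass}. Apply Lemma~\ref{lem:switch} twice, with the same $x$:
\begin{itemize}
\item with $E=\{T=t\}$, $E'=\{T=1-t\}$ and parameters $\pi_w$ and $\rho_w=1$;
\item with $E=\{(t,1)\}$, $E'=\{(t,0)\}$ and parameters $\pi'_w=\max\{\pi_w,\sigma_w\}$ and $\rho'_w=\sigma_w/\pi'_w$.
\end{itemize}
Objects from the second application carry a prime. Note that $f_{wa}\le f'_{wa}$. We claim that
\begin{equation}\label{eq:lengths}
\Delta r_{a,t}=\sum_wf_{wa},\qquad \hi r_{a,t}\,\Delta\alpha_{a,t}\le3\sum_wf'_{wa}.
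\end{equation}
The equality follows from Lemma~\ref{lem:ranges} and \eqref{eq:F}. For the inequality, let $u_1\le u_2$ be the two masses $M_w(t,\cdot)$, and let $u_3=M_w(T=1-t)$. Since $\min\{u_2,u_1+u_3\}\le u_1+\min\{u_1+u_2,u_3\}$, row $w$ contributes at most
\[
2F_{wa}(u_1)+F_{wa}(\min\{u_1+u_2,u_3\})=2F_{wa}(\sigma_wU_w)+f_{wa}\le3f'_{wa}
\]
to $\Delta q_a(t,1)+\Delta q_a(t,0)$. Lemma~\ref{lem:ranges} now gives the claim.

\paragraph{Step 2: averaging over the signs.}
For $\theta\in(0,\frac12)$, consider the positive couplings
\[
Q_s^{\pm}=\theta Q_s+\theta Q'_{\pm s}+(1-2\theta)Q^0.
\]
They give the same masses to $(A=a,T=1-t,Y=y)$. They also have the same $r_{a,t}$, which equals $\theta\ell_a(s)$ plus a term independent of $s$. Their masses of $(A=a,T=t,Y=1)$ differ by $2\theta\ell'_a(s)$. Writing $H_a(s)=-1/r_{a,t}(Q_s^\pm)$, we obtain
\[
\omega\ge|\tau(Q_s^+)-\tau(Q_s^-)|\ge2\theta\sum_ap_a\,\ell'_a(s)H_a(s).
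\]
Let $s$ be uniform. For $b\ne a$, the function $H_a$ is nonincreasing in $s_b$, so $\E[s_bH_a]\le0$. Changing $s_a$ from $-1$ to $1$ raises $r_{a,t}$ by $2\theta g_a$, and both values of $r_{a,t}$ are at most $\hi r_{a,t}$. Hence $\E[s_aH_a]\ge\theta g_a/\hi r_{a,t}^{\,2}$. It follows that $\E[\ell'_aH_a]\ge\theta g_ag'_a/\hi r_{a,t}^{\,2}$. Letting $\theta\to\frac12$ gives
\begin{equation}\label{eq:signs}
\omega\ge\frac12\sum_a\frac{p_a\,g_ag'_a}{\hi r_{a,t}^{\,2}}\qquad\text{for every }x\in[0,1]^k.
\end{equation}

\paragraph{Step 3: averaging over the subsets.}
Let $x$ be uniform on $[0,1]^k$ and fix a level $a$. Put $N_w=\sum_{b\ne a}f_{wb}\xi_{wb}/\beta_w$. This variable is independent of $x_a$, and $\E N_w\le2\pi_wU_w/\beta_w=2$ by \eqref{eq:F}. Since $f_{wa}\le\beta_w$, we have $\lambda_w\ge1/(1+N_w)$. The same statements hold with primes.

The function $1/((1+N)(1+N'))$ is log-convex on $[0,\infty)^2$, and hence convex. For any rows $w$ and $v$, Jensen's inequality therefore gives $\E[\xi_{wa}\xi'_{va}\lambda_w\lambda'_v]\ge\min\{\pi_w,\pi'_v\}/9$. Thus
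\begin{equation}\label{eq:pairs}
\E[g_ag'_a]\ge\frac1{144}\sum_{w,v}\rho'_v\min\{\pi_w,\pi'_v\}\,f_{wa}f'_{va}.
\end{equation}

Call an ordered pair $(w,v)$ \emph{good} if $\rho'_v=1$ or $\pi_w\ge\pi'_v$. Its weight $\rho'_v\min\{\pi_w,\pi'_v\}$ equals $\min\{\pi_w,\pi'_v\}$ in the first case and $\sigma_v$ in the second. In both cases the weight is at least $1/K$.

If $(w,v)$ is not good, then $\pi'_v=\pi_v>\pi_w$. The reversed pair $(v,w)$ is then good, because either $\rho'_w=1$ or $\pi'_w=\pi_w<\pi_v$. Moreover, $f_{wa}f'_{va}=f_{wa}f_{va}\le f_{va}f'_{wa}$. The good pairs therefore carry at least half of $\sum_{w,v}f_{wa}f'_{va}$. By \eqref{eq:pairs} and \eqref{eq:lengths},
\[
\E[g_ag'_a]\ge\frac1{288K}\sum_wf_{wa}\sum_vf'_{va}\ge\frac{\hi r_{a,t}\,\Delta r_{a,t}\,\Delta\alpha_{a,t}}{864K}.
\]

\paragraph{Step 4: conclusion.}
Averaging \eqref{eq:signs} over $x$ gives
\[
\sum_ap_a\frac{\Delta\alpha_{a,t}\,\Delta r_{a,t}}{\hi r_{a,t}}\le1728K\omega .
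\]
The terms of $V$ with index $t$ sum to at most half of the left side. Adding the two values of $t$ gives $V\le1728K\omega$. By \eqref{eq:close}, the width of $I$ is at most $\omega+4V\le7000K\omega$.\qed

\subsubsection{Proof of Theorem~\ref{thm:hard}(a)}
We use two published results on the independence number $\iota$ of an $n$-vertex graph. There is $c_0>0$ such that, for every sufficiently large $D$, approximating $\iota$ within a factor $c_0D/\log^4D$ is NP-hard on graphs of maximum degree at most $D$ \cite{chan}. On general graphs, approximating it within $n^{1-\gamma}$ is NP-hard for every $\gamma>0$ \cite{zuckerman}. We also use Tur\'an's bound: a graph with $i$ vertices and $e$ edges has an independent set of size at least $i/(1+2e/i)$.

Take a graph of maximum degree at most $D$, where $D\ge2$. The levels are its vertices. We list masses before dividing by their total, $3(D+1)n$.
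\begin{itemize}
\item Each edge $\{a,b\}$ gives a row with $P_{wa}=P_{wb}=1$. For both values of $t$, it has $M_w(t,1)=1/D$ and $M_w(t,0)=1-1/D$.
\item Each vertex $a$ gives a row supported on level $a$ alone. It has $M_w(1,1)=1$, $M_w(0,0)=3D+2-\deg(a)$, and no other mass.
\end{itemize}
Then $p_a=1/n$, $\kappa=D$, and every coupling is positive. Let $u_a$ be the treated mass that a coupling assigns to level $a$ from the edge rows. In each arm, these rows give level $a$ at most mass $1$ with $Y=1$. Since $\iota\ge n/(D+1)$,
\[
\alpha_{a,1}\le\frac2{1+u_a},\qquad \alpha_{a,0}\le\frac1{2(D+1)}\le\frac\iota{2n}.
\]
In particular, $\lo\tau\ge-\iota/(2n)$.

Fix a maximum independent set. In each edge row, assign all treated mass to an endpoint outside this set, and all untreated mass to the other endpoint. Then $\alpha_{a,1}=1$ on the set, so $\hi\tau\ge\iota/(2n)$.

Conversely, take any coupling and number the vertices so that $u_1\le\dots\le u_n$. Each edge divides one unit of treated mass between its endpoints, so the first $i$ vertices span at most $iu_i$ edges. Tur\'an's bound gives $\iota\ge i/(1+2u_i)$, and hence $\alpha_{i,1}\le\min\{1,4\iota/i\}$. Summing over $i$ yields
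\[
\hi\tau\le\frac\iota n\Big(1+4\ln\frac n\iota\Big)\le\frac\iota n\big(1+4\ln(D+1)\big).
\]
Both $\hi\tau$ and $\omega$ are thus at most $(2+4\ln(D+1))\iota/n$.

The right endpoint $B$ of a $C$-sharp interval satisfies $\hi\tau\le B\le\hi\tau+(C-1)\omega$. Therefore
\[
\iota\le2nB\le C\big(4+8\ln(D+1)\big)\,\iota .
\]
Taking $D=\lfloor K\rfloor$ proves the first claim for a small enough $c$. Taking $D=n=k$ proves the second.\qed

\subsubsection{Proof of Theorem~\ref{thm:hard}(b)}\label{app:maxcut}
Approximating the maximum cut of a graph within any factor below $17/16$ is NP-hard \cite{hastad}. The largest fraction $\mathrm{mc}$ of edges in a cut is at least $1/2$. Hence there is a rational $\zeta\in(0,1)$ such that estimating $\mathrm{mc}$ to within $\zeta$ is NP-hard.

Take a graph with $N$ edges, possibly parallel, and no isolated vertices. Let $\nu_{ab}$ be the number of edges between $a$ and $b$, divided by $2N$, and let $\nu_a=\sum_b\nu_{ab}$. Let $\delta\le\zeta^2/16$ and $h=\delta/8$.

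Create two levels $a$ and $a'$ for each vertex, and let the rows be the same set as the levels. Define a symmetric confusion matrix by
\[
P_{aa'}=P_{a'a}=h\nu_a/2,\qquad P_{ab}=h\zeta\nu_{ab}/2\quad(a\ne b\text{ vertices}).
\]
All other off-diagonal entries are zero, and the diagonal is chosen so that rows $a$ and $a'$ each sum to $\nu_a/2$. Put $M_w(z)=P_w/4$. Then $U_w\le2hP_w$, and every level $b$ has $d_b\le4hp_b$ and $\hi r_{b,t}\ge p_b/2$. Hence $\kappa,\varepsilon\le8h=\delta$.

\paragraph{Couplings as flows.}
Let $\tilde T=2T-1$ and $\tilde Y=2Y-1$. Let $\varphi$ be one of $\tilde T$, $\tilde Y$, $\tilde T\tilde Y$, and let $\varphi_{wb}$ be its conditional mean on the cell $(w,b)$ under a coupling $Q$. On the error cells define the antisymmetric array $j_{wb}=(\varphi_{wb}-\varphi_{bw})/2\in[-1,1]$. Since $\varphi$ has mean zero in every row and $P$ is symmetric, each level $b$ satisfies
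\[
\E_Q[\varphi\,\mathbf 1\{A=b\}]=\sum_{w\ne b}P_{wb}(\varphi_{wb}-\varphi_{bw}).
\]
For a vertex $a$, put $x_a=j_{a'a}$ and $y_a=\sum_b\nu_{ab}j_{ba}/\nu_a$, where the sum is over its neighbors. Both lie in $[-1,1]$, and
\begin{equation}\label{eq:flow}
\E_Q[\varphi\mid A=a]=2h(x_a+\zeta y_a),\qquad \E_Q[\varphi\mid A=a']=-2hx_a.
\end{equation}
The second moment of $\E_Q[\varphi\mid A]$ is therefore $4h^2G(j)$, where
\[
G(j)=\sum_a\nu_a\big(x_a^2+\zeta x_ay_a+\tfrac12\zeta^2y_a^2\big).
\]
Let $\Gamma$ be the maximum of $G$ over antisymmetric arrays with entries in $[-1,1]$. We have
\[
\sum_a\nu_ax_ay_a=\frac12\sum_{a,b}\nu_{ab}\,j_{ba}(x_a-x_b)\le\frac12\sum_{a,b}\nu_{ab}|x_a-x_b|\le\mathrm{mc},
\]
because a convex function on a cube is maximized at a corner. Equality holds when $x$ is the sign vector of a maximum cut and $j_{ba}=(x_a-x_b)/2$. Thus
\begin{equation}\label{eq:Gamma}
1+\zeta\,\mathrm{mc}\le\Gamma\le1+\zeta\,\mathrm{mc}+\zeta^2/2.
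\end{equation}

\paragraph{The sharp bounds.}
Let $\mu_T,\mu_Y,\mu_{TY}$ be the conditional means of $\tilde T,\tilde Y,\tilde T\tilde Y$ given $A$. By \eqref{eq:flow}, each is at most $4h$ in absolute value. The effect within a level is the regression slope
\[
S=\frac{\mu_{TY}-\mu_T\mu_Y}{1-\mu_T^2}=\mu_{TY}-\mu_T\mu_Y+\mu_T^2S,\qquad |S|\le\frac{4h}{1-4h}\le8h.
\]
Since $\tau(Q)=\E S$ and $\E\mu_{TY}=0$, we get
\[
|\tau(Q)+\E[\mu_T\mu_Y]|\le128h^3\le\zeta^2h^2.
\]
By the Cauchy--Schwarz inequality, $|\E[\mu_T\mu_Y]|\le4h^2\Gamma$. This bound is attained with either sign. Indeed, take $j$ maximizing $G$, give $\tilde T$ mean $j_{wb}$ on each error cell, and set $\tilde Y=\tilde T$ on all error cells, or $\tilde Y=-\tilde T$ on all of them. Both choices are feasible by \eqref{eq:free}, and they give $\mu_Y=\pm\mu_T$. Hence
\begin{equation}\label{eq:ends}
|\hi\tau-4h^2\Gamma|\le\zeta^2h^2,\qquad|\lo\tau+4h^2\Gamma|\le\zeta^2h^2,\qquad\omega\le22h^2.
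\end{equation}

Suppose that $|B-\hi\tau|\le\zeta^2h^2=\zeta^2\delta^2/64$. By \eqref{eq:Gamma} and \eqref{eq:ends}, the number $(B/(4h^2)-1)/\zeta$ is within $\zeta$ of $\mathrm{mc}$, so finding such a $B$ is NP-hard. The right endpoint of a $(1+\zeta^2/22)$-sharp interval is such a $B$. Any $c\le\zeta^2/64$ therefore proves both claims.\qed

\medskip
On these inputs, $\lo q_b(z)=p_b/4-U_b$ and $\hi q_b(z)=p_b/4+U_b$, with $U_b\ge hp_b$. Thus $\Delta\alpha_{b,t}\ge4h$, and the stratumwise interval has width at least $8h$. By \eqref{eq:ends}, its ratio to $\omega$ is unbounded as $h\to0$.

\subsubsection{Proof of Theorem~\ref{thm:exact}}
(a) Each of the $24$ points is realized by a coupling: in every row, fill level $1$ greedily along the ordering. Given a linear function of $x$, order $\Z$ by decreasing coefficient. Summation by parts, together with \eqref{eq:frechet} and $x(\Z)=p_1$, shows that the point for this ordering maximizes the function. The feasible set of $x$ is therefore the convex hull of the $24$ points.

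We now fix the denominators, a device also used in \cite{kmz}. The value of $r_{1,1}$ determines all four $r_{a,t}$. On a hyperplane section where these are positive, $\tau$ is affine, so its extremes are attained at vertices of the section. Each such vertex is a vertex of the polytope or lies on one of its edges. Finally, along a segment $\tau$ is a sum of four ratios of affine functions.

(b) All couplings are positive because $\lo r_{a,t}>0$. Given $Q$, put $\psi_a(z)=\phi_a(z;\alpha(Q^*),r(Q))$. Direct substitution gives
\[
\sum_{w,a,z}Q(w,a,z)\psi_a(z)=\tau(Q)-\tau(Q^*),\qquad\sum_{w,a,z}Q^*(w,a,z)\psi_a(z)=0.
\]
The arrays $\alpha(Q^*)$ and $r(Q)$ lie in the Fr\'echet ranges, so $z_{wa}$ maximizes $\psi_a-\psi_{\hat a(w)}$ on every error cell. By \eqref{eq:param}, the first sum is at most the second. Hence $\tau(Q)\le\tau(Q^*)$. With minimizers the inequality is reversed.\qed

\subsubsection{Proof of Corollary~\ref{cor}}
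The first claim follows from \eqref{eq:close}. For the second, note that $\min_z[\phi_a-\phi_w]=-\max_z[\phi_w-\phi_a]$. Since $P$ is symmetric, \eqref{eq:closed} gives $(\lo L+\hi L)/2=L_0$, and so $|L_0-\tau^\circ|\le V$.

Let $Q$ make $Z$ uniform on every error cell. By symmetry, $Q(A=a,Z=z)=M_a(z)$. Thus $\tau(Q)=\hat\tau$ and $L(Q)=L_0$, which gives $|\hat\tau-L_0|\le V$. The triangle inequality completes the proof.\qed

\end{document}
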